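# The Fastest Possible Decay for Time-Inhomogeneous Lattice Walks

Claude

*Autonomous unpublished manuscript*

Nash inequalities show that a product of $n$ Markov kernels on $\mathbb Z^d$, each having lazy simple random walk as its additive symmetrization, has entries $O(n^{-d/2})$. This paper determines how much smaller the entries can be, uniformly in the starting time. For $d\ge2$ and nondecreasing $F$, the bound $O(1/F(n))$ can be achieved if and only if $\int^\infty (F(t)/t^d)^{2/(d+1)}\,dt/t$ converges. In particular, $n^{-d}(\log n)^\beta$ is attainable exactly when $\beta>(d+1)/2$. The same criterion holds on large tori, for times up to the side length, both for walks and for the heat equation with a bounded, time-dependent, divergence-free drift. The lower bound applies to every chain with bounded steps. The matching examples use kernels that vary in time.

KEY WORDS: Inhomogeneous Markov chains; Nash inequalities; local Poincaré inequalities; incompressible drift.

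## 1. INTRODUCTION

Suppose that a random walk is pushed by an incompressible current which may be changed at every step. Fix $d\ge2$ and let $K_0$ be lazy simple random walk on $\mathbb Z^d$ or on the torus $\mathbb Z_N^d$, $N\ge3$. Thus $K_0(x,x)=1/2$ and $K_0(x,y)=1/4d$ for neighbors $x,y$. Call a sequence of Markov kernels $K_1,K_2,\dots$ **admissible** if

$$K_n(x,y)+K_n(y,x)=2K_0(x,y)\qquad\text{for all } n,x,y.$$

These kernels make nearest neighbor steps, preserve the uniform measure, and have exactly the Dirichlet form of $K_0$. Set $P_{s,n}=K_{s+1}\cdots K_{s+n}$.

Theorem 7.1 of Diaconis and Saloff-Coste [8] applies to every admissible sequence on the torus. For all $s$ it gives $P_{s,n}(x,y)\le Cn^{-d/2}$ when $n\le N^2$, and equilibrium after order $N^2$ steps. Their Example 7a, which uses long jumps, shows that a well-chosen sequence can do much better than a common Nash inequality predicts. The following theorem says exactly how much better an admissible sequence can do.

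**Theorem 1.1.** Let $d\ge2$ and let $F:[1,\infty)\to(0,\infty)$ be nondecreasing. The following are equivalent.

(a) $\displaystyle\int_1^\infty\Big(\frac{F(t)}{t^d}\Big)^{2/(d+1)}\frac{dt}{t}<\infty$.

(b) There is a constant $B$ such that, for every $N\ge3$, some admissible sequence on $\mathbb Z_N^d$ satisfies
$$P_{s,n}(x,y)\le B/F(n)\qquad\text{for all } x,y,\quad s\ge0,\quad 1\le n\le N.$$

(c) Some admissible sequence on $\mathbb Z^d$ satisfies such a bound for all $n\ge1$.

When (a) holds, the sequences in (b) can be chosen so that also $K_n\ge K_0/2$ and
$$|N^dP_{s,n}(x,y)-1|\le Be^{-n/(BN)}\qquad\text{for } n\ge N. \tag{1.1}$$

Informally, the exponent $d/2$ can be doubled, at the price of a logarithm. The rate $n^{-d}(\log n)^\beta$ is possible for $\beta>(d+1)/2$ and impossible for $\beta\le(d+1)/2$.

The obstruction needs neither an invariant measure nor a lattice.

**Theorem 1.2.** Let $d\ge2$ and $R\ge1$. Let $X_n$ be a Markov chain on a subset of $\mathbb R^d$, possibly inhomogeneous, with
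$$\mathbb E_{s,x}\,e^{\xi\cdot(X_{s+1}-x)}\le e^{R|\xi|}\qquad\text{for all } s,x\text{ and }|\xi|\le1.$$
Put $M(n)=\sup_{s,x,y}\mathbb P_{s,x}(X_{s+n}\in y+[0,1)^d)$. Then
$$\sum_{k\ge0}\big(2^{kd}M(2^k)\big)^{-2/(d+1)}\le C(d,R).$$

The examples are obtained by discretizing the equation
$$\partial_sf+u\cdot\nabla f=\Delta f\qquad\text{on }\mathbb T=\mathbb R^d/N\mathbb Z^d. \tag{1.2}$$

**Theorem 1.3.** For $d$ and $F$ as in Theorem 1.1, condition (a) is also equivalent to the following statement. There is $B$ such that, for every integer $N\ge3$, there is a divergence-free field $u(x,s)$, smooth in $x$, with $|u|\le1$, for which the fundamental solution of (1.2) satisfies
$$p(s,x;s+t,y)\le B/F(t)\qquad\text{for all } x,y,\quad s\ge0,\quad1\le t\le N.$$

The bound $t^{-d/2}$ comes from the method of Nash [14]. Hess-Childs, Raquépas and Rowan [10] show that on $\mathbb R^d$ it holds for divergence-free drifts with the constant of the heat kernel. For reversible homogeneous chains, decay is equivalent to a Nash inequality ([4] and [8, Theorem 3.2]), so the Dirichlet form fixes the exponent.

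Without reversibility, several kinds of acceleration are known. Lifted walks can mix in order diameter steps [9], and mixing flows enhance dissipation [6]. Superdiffusive growth of the mean square displacement is proved for multiscale shear flows by Ben Arous and Owhadi [3], and for random flows in a perturbative regime by Armstrong, Bou-Rabee and Kuusi [1]. Armstrong and Vicol [2] obtain anomalous dissipation from a flow in which each scale is carried along by the larger ones, and we borrow that design. Limits on acceleration are proved in [5] for mixing times of lifted chains, and in [12] for the long-time decay of a single solution under bounded drift. These works concern other quantities. We know of no earlier sharp criterion for uniform decay.

The exponent $(d+1)/2$ arises as follows. To spread mass over a distance $\theta\tau$ in time $\tau$, one adds a velocity of size $\theta$. This must be done on all time scales at once, and the total velocity must stay bounded. If each addition is almost orthogonal to the velocity already present, only $\sum\theta^2$ needs to converge. This device goes back to Nash's work on isometric embeddings [13]. It allows a displacement of only $\theta^2\tau$ along the existing velocity, so the volume filled is $\theta^{d+1}\tau^d$. Setting this equal to $F(\tau)$ gives (a).

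Section 2 proves Theorem 1.2. Section 3 describes the stirring used at one scale, and Section 4 assembles the scales. Section 5 contains the main estimate, a local Poincaré inequality in which the Dirichlet form is replaced by the energy lost over a time interval. Section 6 deduces the decay bounds.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of Lebesgue or counting measure. We write $\mathrm{Var}_Q(f)=\min_c\int_Q|f-c|^2$. From Section 3 on, $C$ denotes constants that depend only on $d$.

## 2. THE LOWER BOUND

In this section constants depend on $d$ and $R$. Let $Y$ be the displacement in $2^k$ steps from $(s,x)$, and let $H(\xi)=\log\mathbb E e^{\xi\cdot Y}$. For $0<r\le1$ put
$$w_k(r)=\frac1{2^kr}\ \sup_{s,x}\ \sup_{|\xi|\le r}H(\xi).$$
By the Markov property, $0\le w_k(r)\le R$ and $w_k(r)$ is nonincreasing in $k$. By Jensen's inequality it is nondecreasing in $r$. The next lemma shows that spreading forces a definite drop.

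**Lemma 2.1.** There are $c_0,c_1>0$ with the following property. If $2^{1-k}\le\beta\le1$ and $2^{kd}M(2^k)\beta^{(d+1)/2}\le c_1$, then $r=2^{-k}/\beta$ satisfies
$$w_k(r/2)\le w_k(2r)-c_0\beta.$$

*Proof.* Put $p=1/(4(d-1))$, $c_0=p(1-e^{-1/2})^2/2$ and $\alpha^2=c_0\beta/R$. By convexity it is enough to bound $H(\xi)$ when $|\xi|=r/2$.

Choose an orthonormal basis with $\xi=(r/2)e_1$. Then $\xi=\sum_\eta p_\eta\eta$, where $\eta=0$ has weight $1/2$ and each vector $\eta=r(e_1\pm\alpha e_i)$, $i\ge2$, has weight $p$. The variables $Z_\eta=e^{\eta\cdot Y-H(\eta)}$ have mean one, and $Z_0=1$. For $\eta\ne0$, write $p(1+Z_\eta)=p(1-\sqrt{Z_\eta})^2+2p\sqrt{Z_\eta}$. The arithmetic-geometric mean inequality then gives
$$\sum_\eta p_\eta Z_\eta-\prod_\eta Z_\eta^{p_\eta}\ \ge\ p\max_\eta\big(1-\sqrt{Z_\eta}\big)^2. \tag{2.1}$$

If all $Z_\eta$ lie in $[1/e,e]$, then $Y$ lies in a fixed box with one side $2/r$ and $d-1$ sides $2/(r\alpha)$. All these sides exceed one, so the probability of this event is at most
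$$CM(2^k)r^{-d}\alpha^{1-d}\le C'\,2^{kd}M(2^k)\beta^{(d+1)/2}\le1/2$$
when $c_1$ is small. Taking expectations in (2.1) yields $\mathbb E\prod Z_\eta^{p_\eta}\le1-c_0$. Since $|\eta|\le r(1+\alpha^2)\le2r$, it follows that
$$H(\xi)\le\sum_\eta p_\eta H(\eta)-c_0\le\tfrac12\,2^kr(1+\alpha^2)\,w_k(2r)-c_0.$$
Divide by $2^kr/2=1/(2\beta)$ to get $w_k(r/2)\le w_k(2r)+R\alpha^2-2c_0\beta$. □

*Proof of Theorem 1.2.* The moment hypothesis gives $|Y|\le C2^k$ with probability at least $1/2$, so $2^{kd}M(2^k)$ is bounded below. Hence, for small $c$, the numbers
$$\beta_k=c\big(2^{kd}M(2^k)\big)^{-2/(d+1)}$$
satisfy the hypotheses of Lemma 2.1 whenever $\beta_k\ge2^{1-k}$. Put $r_k=2^{-k}/\beta_k$.

Restrict all indices to a finite range. Call $k$ a peak if $\beta_k\ge2^{-|k-i|/2}\beta_i$ for every $i$. Given $i$, any $k$ that maximizes $2^{-|k-i|/2}\beta_k$ is a peak, and the maximum is at least $\beta_i$. Thus $\sum_i\beta_i\le C\sum_{\rm peaks}\beta_k$. The peaks with $\beta_k<2^{1-k}$ contribute at most $4$, and we discard them.

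If $k$ and $k'\ge k+4$ are remaining peaks, then $r_{k'}/r_k\le2^{-(k'-k)/2}\le1/4$. Therefore
$$w_{k'}(2r_{k'})\le w_k(r_k/2)\le w_k(2r_k)-c_0\beta_k.$$
By telescoping, the peaks in each residue class modulo $4$ contribute at most $R/c_0$. □

**Remark 2.1.** Restrict $\xi$ to a fixed line and use only $\eta=0$ and $\eta=2\xi$. Suppose that, for all $s,x$, the component of $Y$ along this line gives mass at most $1/2$ to each interval of length $\sigma_k$. The same proof shows that $\sum\sigma_k2^{-k}<\infty$. Thus no chain spreads over a distance $n/\log n$ in one fixed direction from all starting points and times. This is why the construction below uses thin cells whose orientation varies.

## 3. STIRRING AT ONE SCALE

### 3.1. Rotations

For $1\le i\le d$, with indices taken modulo $d$, let $O_i\subset\mathbb R^d$ be the open ball with center $e_{i+1}$ and radius $2$. It contains the open unit ball. Let $R_{i,\alpha}$ be the rotation through angle $\alpha$ that fixes $e_{i+1}$ and acts in the directions $e_i,e_{i+1}$. Its generator $X_i$ satisfies $X_i(0)=\pm e_i$. Let $\Pi_i$ be the orthogonal projection of $L^2(O_i)$ given by averaging over these rotations.

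**Lemma 3.1.** There is $r_0=r_0(d)\in(0,1)$ such that
$$\mathrm{Var}_{\{|y|<r_0\}}(g)\le C\sum_i\|g-\Pi_ig\|_{L^2(O_i)}^2.$$

*Proof.* By the inverse function theorem, any two points $y,y'$ of a small ball about $0$ satisfy $y'=R_{d,\alpha_d}\cdots R_{1,\alpha_1}y$, with angles so small that all intermediate points lie in the unit ball. In $\iint|g(y)-g(y')|^2\,dy\,dy'$, change variables from $y'$ to $\alpha$. The Jacobian is bounded. Now telescope, and use $\|g\circ R_{i,\alpha}-g\|\le2\|g-\Pi_ig\|$ in $L^2(O_i)$. □

**Lemma 3.2.** For each $i$ and $\eta>0$ there is a smooth divergence-free field $Y$, compactly supported in $O_i$, with $|Y|\le4\pi$, which has the following properties. Its flow preserves each orbit of the rotations $R_{i,\alpha}$, and its time-one map $Z$ satisfies
$$\|b-\Pi_ib\|^2\le\|a-b\circ Z\|^2+2\eta\|\nabla a\|\,\|\nabla b\| \tag{3.1}$$
for all $a,b\in H^1(O_i)$. The norms here are those of $L^2(O_i)$.

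*Proof.* Let $\Theta_\nu:(0,2)\to[0,2\pi]$ be smooth, compactly supported, and equal to $\nu r$ modulo $2\pi$ outside a set of measure $1/\nu$. Take $Y(y)=\Theta_\nu(|y-e_{i+1}|)X_i(y)$.

On functions of angular frequency $k$, composition with $Z$ is multiplication by $e^{\mathrm ik\Theta_\nu}$. By the Riemann–Lebesgue lemma, composition with $Z$ therefore converges weakly to $\Pi_i$ as $\nu\to\infty$. The quantity $\langle a,b\circ Z-\Pi_ib\rangle$ is unchanged when constants are added to $a$ and $b$. Rellich's theorem and the Poincaré inequality thus give, for large $\nu$,
$$|\langle a,b\circ Z-\Pi_ib\rangle|\le\eta\|\nabla a\|\,\|\nabla b\|.$$
Insert this in the identity
$$\|a-b\circ Z\|^2=\|a-\Pi_ib\|^2+\|b-\Pi_ib\|^2-2\langle a,b\circ Z-\Pi_ib\rangle.\qquad\square$$

It will matter that the speed $4\pi$ does not depend on $\eta$.

### 3.2. Slowly Varying Metrics

A metric on $\mathbb T$ is a continuous family of Euclidean norms $|\cdot|_x$. Put $Q_x(r)=\{x+h:|h|_x<r\}$. In the spirit of [11, Section 1.4], call the metric **slowly varying** if each $Q_x(100)$ is embedded in $\mathbb T$ and the norms at its points are within a factor $2$ of $|\cdot|_x$. Define
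$$\|\nabla\phi\|_*^2=\int\sup_{|h|_x\le1}|h\cdot\nabla\phi(x)|^2\,dx,\qquad E^\delta(f)=\min_{\phi\in H^1}\big\{\|f-\phi\|^2+\delta^2\|\nabla\phi\|_*^2\big\},$$
and write $E=E^1$. Then $E^{1/2}$ is a seminorm bounded by $\|\cdot\|$. It plays the role of $\|f-f_r\|_2$ in [8].

Given a slowly varying metric, choose a maximal set of centers $z$ for which the ellipsoids $Q_z(r_0/10)$ are disjoint. The $Q_z(r_0/2)$ cover $\mathbb T$. By comparing volumes, each $Q_z(5)$ meets a bounded number of the others. We can therefore color the centers with $\chi=\chi(d)$ colors so that the $Q_z(5)$ of any one color are disjoint. We have
$$C^{-1}E(f)\le\sum_z\mathrm{Var}_{Q_z(r_0)}(f)\le CE(f). \tag{3.2}$$

For the left inequality, take a partition of unity $\zeta_z$ subordinate to the $Q_z(r_0)$, with gradients bounded by $C$ in the metric. Let $f_z$ be the mean of $f$ on $Q_z(r_0)$ and put $\phi=\sum\zeta_zf_z$. Then $f-\phi=\sum\zeta_z(f-f_z)$ and $\nabla\phi=\sum(f_z-f)\nabla\zeta_z$.

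The right inequality follows from the Poincaré inequality in a ball. It holds equally for any family of ellipsoids with bounded overlap, each of radius at most $5$ for a norm that is within a factor $2$ of the metric on that ellipsoid.

Put $J=d\chi$ and identify $k\in\{1,\dots,J\}$ with a pair consisting of a color and an index $i$. For each center choose a linear map $T_z$ with $|T_zy|_z=|y|$. Given fields $Y_1,\dots,Y_J$ supported in $\{|y|<3\}$, define a field $y_k$ on $\mathbb T$ by
$$y_k(z+T_zy)=T_zY_k(y)\qquad\text{for }|y|<3\text{ and } z\text{ of the color of }k,$$
and $y_k=0$ elsewhere. Let $Z_t$, $0\le t\le J$, be the flow that follows $y_k$ during $[k-1,k]$.

**Lemma 3.3.** For every $\delta\in(0,1)$ there are smooth divergence-free $Y_1,\dots,Y_J$, with $|Y_k|\le4\pi$, and a constant $L=L(d,\delta)$, such that the following holds for every slowly varying metric. For all $\phi,\psi\in H^1$ and $0\le t\le J$,
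$$\|\nabla(\phi\circ Z_t^{-1})\|_*\le L\|\nabla\phi\|_*,$$
$$E(\phi\circ Z_t^{-1})\le C\big\{\|\phi\circ Z_J^{-1}-\psi\|^2+\delta^2\|\nabla\phi\|_*^2+\delta^2\|\nabla\psi\|_*^2\big\}. \tag{3.3}$$

*Proof.* Write $g_t=\phi\circ Z_t^{-1}$, and choose the fields in order. Once $Y_1,\dots,Y_{k-1}$ are fixed, we have $\|\nabla g_t\|_*\le L_{k-1}\|\nabla\phi\|_*$ for $t\le k-1$, where $L_{k-1}$ depends only on those fields. Take $Y_k$ from Lemma 3.2, with the index $i$ of $k$ and with $\eta=\delta^2/L_{k-1}$. This proves the first bound.

Let $\omega$ be the expression in braces in (3.3). Let $\psi_k$ be obtained from $\psi$ by applying $\Pi_i$ in each cell $z+T_zO_i$ of the color of $k$. Apply (3.1) in these cells with $a=g_{k-1}$ and $b=\psi$, and sum. Since the flows preserve measure,
$$\|\psi-\psi_k\|^2\le\|g_k-\psi\|^2+C\omega.$$
The flow of $y_k$ leaves $\psi_k$ unchanged. Hence, for $k-1\le t\le k$,
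$$\|g_t-\psi\|\le\|g_k-\psi\|+2\|\psi-\psi_k\|.$$
Descending induction from $k=J$ bounds every $\|g_t-\psi\|^2$ and every $\|\psi-\psi_k\|^2$ by $C\omega$. Lemma 3.1 and (3.2) give $E(\psi)\le C\omega$, and (3.3) follows. □

## 4. CONSTRUCTION OF THE FLOW

Assume condition (a). We use three large integers $q,\Lambda,m$, which will depend only on $d$. First $q$ and $\Lambda$ are fixed, with $\Lambda-J$ even and at least $4$. Then Lemma 3.3 is applied with $\delta=\Lambda^{-2q}$. Finally $m$ is fixed.

The letter $L$ denotes constants that depend on $d,q,\Lambda$ but not on $m$. The letter $B$ denotes constants that may also depend on $m$ and $F$. No constant depends on $N$. We assume $N\ge\Lambda$, since zero drift suffices for smaller $N$.

### 4.1. Scales

Put $\tau_j=\Lambda^j$ and define $\ell\ge1$ by $\tau_\ell\le N<\tau_{\ell+1}$. Since $F$ is nondecreasing, (a) shows that the numbers $b_j=(F(\tau_j)/\tau_j^d)^{2/(d+1)}$ are summable. For $0\le j\le\ell$ set
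$$\theta_j^2=c\Big(4^{j-\ell}+\sum_{i\ge0}4^{-|i-j|}b_i\Big),\qquad V_j=\theta_j^{d+1}\tau_j^d.$$
Here $c>0$ is independent of $N$ and makes $\sum\theta_j^2$ smaller than a suitable dimensional constant. Then
$$\tfrac12\le\frac{\theta_{j+1}}{\theta_j}\le2,\qquad\theta_0,\theta_\ell\ge\frac1B,\qquad V_j\ge\frac{F(\tau_{j+1})}B,\qquad V_\ell\ge\frac{N^d}B. \tag{4.1}$$

For $v\in\mathbb R^d$ define the norm
$$|h|_{j,v}=\frac1{\theta_j\tau_j}\Big(|h|^2+\frac{(v\cdot h)^2}{\theta_j^2}\Big)^{1/2}.$$
If $|v|\le1$, its unit ball has volume at least $V_j/C$. The quantity $\tau_j|h|_{j,v}$ changes by at most a factor $4$ when $j$ changes by one. Also,
$$|h|_{j,v'}\le(1+|v-v'|/\theta_j)\,|h|_{j,v}. \tag{4.2}$$

### 4.2. The Schedule

Cut $[0,\infty)$ into intervals of length $\tau_{\ell+1}$, called **rounds** of level $\ell$. Continue as follows.

- A round $W$ of level $j\ge1$ is cut into $\Lambda$ intervals of length $\tau_j$. The middle $J$ of these are its **strokes**, also said to have level $j$. Their union is its **block**. The other intervals are rounds of level $j-1$.
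- If $j\ge m$, each stroke of level $j$ is cut into rounds of level $j-m$, of length $\tau_{j-m+1}$.

Rounds of level $0$ and strokes of level below $m$ are not cut. The **core** $W^\circ$ consists of the block of $W$ and the round of level $j-1$ on each side of it.

**Lemma 4.1.** For $1\le j\le\ell$, every time interval of length $2\tau_{j+m+1}$ contains a round of level $j$.

*Proof.* Such an interval contains a $\Lambda$-adic interval $I$ of length $\tau_{k+1}$, where $k=\min(j+m,\ell)$. Consider the smallest round containing $I$. Either it equals $I$, or it has level $l>k$ and $I$ lies in one of its strokes. In the second case $k=j+m$, and by minimality $I$ contains a round of level $l-m>j$. Finally, every round contains rounds of all lower levels. □

### 4.3. The Field

Each stroke will carry a divergence-free field, which vanishes at times outside that stroke. The drift $u$ is the sum of all these fields. The **background** of a round $W$ is the sum $v$ of the fields of the strokes that contain $W$. It is zero at level $\ell$.

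We define the fields from the top level down. Let $W$ have level $j$, and suppose that on $\mathbb T\times W$ its background is smooth and satisfies
$$|(h\cdot\nabla)v|_{j,v}\le\frac{\varepsilon}{\tau_{j+1}}|h|_{j,v},\qquad|(\partial_s+v\cdot\nabla)v|\le\frac{\varepsilon\theta_j}{\tau_{j+1}}, \tag{4.3}$$
with $\varepsilon$ below a dimensional constant. Lemma 4.2 will verify this. At time $s\in\overline W$, give $\mathbb T$ the metric $|h|_{j,v(x,s)}$, extending $v$ to the endpoints by continuity.

The first bound in (4.3) implies $|(h\cdot\nabla)v|\le\varepsilon\theta_j|h|_{j,v}$. By (4.2) and Gronwall's inequality, the norms vary by a factor at most $1+C\varepsilon$ on each ellipsoid of radius $100$. These ellipsoids have Euclidean radius at most $100\theta_jN$, so the metric is slowly varying.

By the second bound, the norms vary by a factor at most $1+\varepsilon$ along each trajectory of $v$ during $W$. Gronwall's inequality then shows that the flow $\Phi$ of $v$ between any two times in $W$ satisfies
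$$|D\Phi\,h-h|_{j,v}\le C\varepsilon|h|_{j,v}, \tag{4.4}$$
where the norm is that of the starting point. In particular, transport by $v$ changes $\|\nabla\phi\|_*$ by at most a factor $2$.

Now let $j\ge1$ and let the block of $W$ be $[s_0,s_1]$. Choose centers, colors and maps $T_z$ for the metric at time $s_0$. Let $\Phi_s$ be the flow of $v$ from $s_0$ to $s$. The field of the $k$th stroke is
$$u'(\Phi_s(z)+T_zy,\,s)=\tau_j^{-1}T_zY_k(y)\qquad\text{for }|y|<4\text{ and } z\text{ of the color of }k, \tag{4.5}$$
and zero elsewhere. Thus each cell is translated along the trajectory of its center.

By (4.4), the moving cell $\Phi_s(z)+T_z\{|y|<4\}$ contains $\Phi_s(Q_z(3))$ and lies in $\Phi_s(Q_z(5))$. So the moving cells of one color are disjoint, and on each of them the metric is within a factor $2$ of the norm at $(z,s_0)$. We obtain
$$\tau_j|u'|_{j,v}\le C,\qquad\tau_j|(h\cdot\nabla)u'|_{j,v}\le L|h|_{j,v},\qquad\tau_j^2|(\partial_s+v\cdot\nabla)u'|_{j,v}\le L. \tag{4.6}$$
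For the last bound, note that $(\partial_s+v\cdot\nabla)u'=(h\cdot\nabla)u'$ with $h=v(x,s)-v(\Phi_s(z),s)$, and that $\tau_j|h|_{j,v}\le1$ by (4.3).

We will compare $u'$ with the push-forward $\tilde u$ of $\tau_j^{-1}y_k$ by $\Phi_s$. This field is also divergence-free and compactly supported in the moving cells. By (4.4),
$$\tau_j|u'-\tilde u|_{j,v}\le L\varepsilon. \tag{4.7}$$

**Lemma 4.2.** If $\Lambda$ and then $m$ are large, every round satisfies (4.3) with $\varepsilon=L\Lambda^{-m/2}$, and $|u|\le1$. Moreover, if $W'\subset W$ are rounds of levels $i<j$ with backgrounds $v',v$, then on $\mathbb T\times W'$,
$$C^{-(j-i)}\le\frac{\tau_j|h|_{j,v}}{\tau_i|h|_{i,v'}}\le C^{j-i}. \tag{4.8}$$

*Proof.* Fix a round $W'$ of level $i$ and assume (4.3) for all larger rounds containing it. If $W$ is one of them, $v'-v$ is a sum of stroke fields with distinct levels in $(i,j]$. By (4.6), a stroke field of level $l$ has Euclidean size at most $C\theta_l$. Hence $|v'-v|\le C2^{j-i}\min(\theta_i,\theta_j)$, and (4.8) follows from (4.2).

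Write $v'=\sum u_l$, where $u_l$ is a stroke field of level $l\ge i+m$ with background $v_l$. Using (4.8) twice, together with (4.6),
$$|(h\cdot\nabla)u_l|_{i,v'}\le LC^{l-i}\tau_l^{-1}|h|_{i,v'}.$$
The same two bounds give $\tau_l|v'-v_l|_{l,v_l}\le C^{l-i}$. Consequently $\tau_l^2|(\partial_s+v'\cdot\nabla)u_l|_{l,v_l}\le LC^{l-i}$, and so
$$|(\partial_s+v'\cdot\nabla)u_l|\le LC^{l-i}\theta_i\tau_l^{-1}.$$
Summing over $l\ge i+m$ proves (4.3) for $W'$. The constants in (4.6) are uniform once $\varepsilon$ is below a dimensional constant, so the induction closes.

Finally, the first bound in (4.6) says both that $|u'|\le C\theta_j$ and that $|v\cdot u'|\le C\theta_j^2$. Therefore
$$|v+u'|^2\le|v|^2+C\theta_j^2.$$
Add the strokes that contain a given time one by one, from the largest down. This gives $|u|^2\le C\sum\theta_j^2\le1$. □

## 5. A LOCAL POINCARÉ INEQUALITY ALONG THE FLOW

Let $f_s$ be an $L^2$ solution of (1.2) for this drift. For $I=[a,b]$ put
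$$\mathcal D(I)=\|f_a\|^2-\|f_b\|^2=2\int_I\|\nabla f_s\|^2\,ds.$$
For a round $W$ and $s\in\overline W$, write $\|\nabla\phi\|_{W,s}$, $E_{W,s}$ and $E^\delta_{W,s}$ for the quantities of Section 3.2 in the metric of $W$ at time $s$. If $W$ has a block $S$, set
$$\Omega(W)=\sup_{s\in S}E_{W,s}(f_s).$$

**Proposition 5.1.** The parameters can be chosen so that, for some $A=A(d,F)$,
$$\Omega(W)\le A\,\mathcal D(W^\circ) \tag{5.1}$$
for every round $W$ of level at least $1$ and every solution defined on $\overline W$.

For now let $A$ be arbitrary. None of the constants $C,L,B$ below depends on it. Call a round **good** if it satisfies (5.1) or has level $0$.

The proof compares $f$ with transported test functions. If $\partial_s\phi+\tilde v\cdot\nabla\phi=0$ for a divergence-free field $\tilde v$, then
$$\frac d{ds}\|f-\phi\|^2=-2\|\nabla f\|^2-2\langle f,(u-\tilde v)\cdot\nabla\phi\rangle+2\langle\nabla f,\nabla\phi\rangle. \tag{5.2}$$
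The next lemma controls the effect of the smaller scales in this identity.

**Lemma 5.1.** Let $W$ be a round of level $j$ whose proper subrounds are good. Let $I\subset W$ be an interval and $k\ge1$. Let $w$ be the sum of the stroke fields of all rounds contained in $I$ that have level at most $j-k$. If $\|\nabla\phi_s\|_{W,s}\le\Gamma$ on $I$, then
$$\int_I\big(|\langle f,w\cdot\nabla\phi\rangle|+|\langle\nabla f,\nabla\phi\rangle|\big)\,ds\le\Gamma\big(\Lambda^{-k/4}A^{1/2}+B\big)\mathcal D(I)^{1/2}.$$

*Proof.* Let $u'$ be a stroke field of a round $W'$ of level $i$ and background $v'$. The integral of $u'\cdot\nabla\phi$ over each moving cell is zero, so we may subtract from $f$ its mean on that cell. The right inequality in (3.2), applied to the moving cells, gives
$$|\langle f,u'\cdot\nabla\phi\rangle|\le C\,\sup|u'|_{i,v'}\ \Omega(W')^{1/2}\,\|\nabla\phi\|_{W',s}. \tag{5.3}$$
By (4.8), $\|\nabla\phi\|_{W',s}\le(C/\Lambda)^{j-i}\Gamma$. The block of $W'$ has length $J\tau_i$. By (4.6) and (5.1), it contributes at most
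$$C(C/\Lambda)^{j-i}\,\Gamma\,\big(A\,\mathcal D(W')\big)^{1/2}.$$
The rounds of level $i$ in $I$ are disjoint, and there are at most $\Lambda^{j-i}$ of them. By the Cauchy–Schwarz inequality they contribute at most $C(C/\sqrt\Lambda)^{j-i}\Gamma(A\mathcal D(I))^{1/2}$ in total. For large $\Lambda$, summing over $i\le j-k$ gives the first term.

For the second term, $|v|\le1$ implies $\|\nabla\phi\|\le2\Gamma/(\theta_j^2\tau_j)$. So the contribution is at most $2\Gamma\mathcal D(I)^{1/2}\tau_{j+1}^{1/2}/(\theta_j^2\tau_j)$. By (4.1), this is at most $B\Gamma\mathcal D(I)^{1/2}$ when $\Lambda\ge16$. □

**Lemma 5.2.** Let $a$ be an endpoint of a round $W$ whose proper subrounds are good. Then
$$E_{W,a}(f_a)\le C\,\Omega(W)+\big(C\Lambda^{-1/2}A+B\big)\mathcal D(W).$$
If $W$ has level $0$, then $E_{W,a}(f_a)\le B\,\mathcal D(W)$.

*Proof.* Let $s$ be the end of the block that is nearer to $a$. Take the minimizer $\phi$ for $E_{W,s}(f_s)$ and transport it to time $a$ by the background $v$. Between these times, $u-v$ consists of stroke fields of proper subrounds. Apply (5.2) and Lemma 5.1 with $k=1$ and $\Gamma=2\Omega(W)^{1/2}$. This gives
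$$\|f_a-\phi_a\|^2\le\Omega(W)+\mathcal D(W)+2\Gamma\big(\Lambda^{-1/4}A^{1/2}+B\big)\mathcal D(W)^{1/2}.$$
Since $E_{W,a}(f_a)\le\|f_a-\phi_a\|^2+\Gamma^2$, the first claim follows.

At level $0$ we have $u=v$ on $W$. Choose $s\in W$ with $\|\nabla f_s\|^2\le\mathcal D(W)$, and argue in the same way with $\phi=f_s$. □

*Proof of Proposition 5.1.* We use induction on the level. Let $W$ have level $j\ge1$ and block $S=[s_0,s_1]$, and suppose that its proper subrounds are good. Put
$$\omega=E^\delta_{W,s_0}(f_{s_0})+E^\delta_{W,s_1}(f_{s_1}).$$

**Claim 1.** $\ \omega\le\big(C(q^{-1}+\Lambda^{-1/2})A+B\big)\mathcal D(W^\circ)$.

*Proof.* Let $W_{j-1}\supset\dots\supset W_0$ be the rounds of levels $j-1,\dots,0$ that end at $s_0$. They lie in $W^\circ$. Their cores do not overlap, because $\Lambda-J\ge4$.

If $j>q$, then some $i\in[j-q,j-1]$ has $\mathcal D(W_i^\circ)\le\mathcal D(W^\circ)/q$, and hence $\Omega(W_i)\le A\mathcal D(W^\circ)/q$. If $j\le q$, take $i=0$. In both cases $j-i\le q$. Since $\delta=\Lambda^{-2q}$, (4.8) gives $E^\delta_{W,s_0}\le E_{W_i,s_0}$. Now apply Lemma 5.2 to $W_i$. The time $s_1$ is treated in the same way, using the rounds that begin there. □

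**Claim 2.** If $m$ is large, then $\Omega(W)\le C\omega+\big(L\Lambda^{-m/2}A+B\big)\mathcal D(S)$.

*Proof.* Let $\phi$ and $\psi$ be the minimizers for the two terms of $\omega$. For $s\in S$ put $t=(s-s_0)/\tau_j$ and
$$\phi_s=\phi\circ Z_t^{-1}\circ\Phi_s^{-1}.$$
This function is transported by $\tilde v=v+\tilde u$. By Lemma 3.3 and (4.4), $\|\nabla\phi_s\|_{W,s}\le L\omega^{1/2}$, where $L$ absorbs $1/\delta$.

On $S$, the field $u-\tilde v$ is the sum of $u'-\tilde u$ and of stroke fields of level at most $j-m$. The argument for (5.3) applies to $u'-\tilde u$, whose size is bounded by (4.7). Lemma 5.1 with $k=m$ handles the other terms. Thus (5.2) gives, for every $s\in S$,
$$\|f_s-\phi_s\|^2\le\omega+L\omega^{1/2}\Big[\big(\Lambda^{-m/4}A^{1/2}+B\big)\mathcal D(S)^{1/2}+\varepsilon\,\Omega(W)^{1/2}\Big]\le\omega',$$
where, with new values of $L$ and $B$,
$$\omega'=2\omega+\big(L\Lambda^{-m/2}A+B\big)\mathcal D(S)+L\varepsilon^2\,\Omega(W).$$

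At $s=s_1$ this yields $\|\phi\circ Z_J^{-1}-\psi\circ\Phi_{s_1}\|^2\le4\omega'$. Apply (3.3) to the pair $\phi$, $\psi\circ\Phi_{s_1}$, in the metric at time $s_0$. It gives $E_{W,s_0}(\phi\circ Z_t^{-1})\le C\omega'$ for all $t$. After transport by $\Phi_s$ we get $E_{W,s}(\phi_s)\le C\omega'$, and therefore $E_{W,s}(f_s)\le C\omega'$.

Hence $\Omega(W)\le C\omega'$. The number $\Omega(W)$ is finite, being at most $\|f_{s_0}\|^2$. Since $\varepsilon=L\Lambda^{-m/2}$, the last term of $\omega'$ can be absorbed when $m$ is large. □

The two claims give
$$\Omega(W)\le\Big[\big(Cq^{-1}+C\Lambda^{-1/2}+L\Lambda^{-m/2}\big)A+B\Big]\mathcal D(W^\circ).$$
Choose $q$ and $\Lambda$, and then $m$, so that the coefficient of $A$ is at most $1/2$. With $A=2B$, the round $W$ is good. □

## 6. DECAY BOUNDS

### 6.1. From Local Poincaré to Decay

Let $U_{s,t}$ be the solution operator of (1.2) from time $s$ to time $t$. For a round $W$ of level $j$, the cells in (3.2) have volume at least $V_j/C$. On a cell $Q$ we have $\int_Qf^2=\mathrm{Var}_Q(f)+|Q|^{-1}(\int_Qf)^2$. Summing over the cells gives the Nash-type inequality
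$$\|f\|^2\le CE_{W,r}(f)+C\|f\|_1^2/V_j\qquad(r\in W).$$
Use it at a time $r$ in the block of a round supplied by Lemma 4.1. Proposition 5.1 then shows that, for $1\le j\le\ell$ and $t-s\ge B\tau_j$,
$$\|U_{s,t}f\|^2\le B\big(\|f\|^2-\|U_{s,t}f\|^2\big)+B\|f\|_1^2/V_j. \tag{6.1}$$

When $j=\ell$ and $f$ has mean zero, the last term can be omitted. Indeed, the background is then zero and $\theta_\ell\tau_\ell\ge N/B$, so the Poincaré inequality on $\mathbb T$ gives $\|f\|^2\le BE_{W,r}(f)$.

**Lemma 6.1.** Let $U_{s,t}$ be the evolution of densities under doubly stochastic transitions, in continuous time on $\mathbb T$ or in discrete time on $\mathbb Z_N^d$. Suppose that its kernel $p$ is bounded by $C$ over unit time intervals, and that (6.1) and its mean zero version hold. Then, with a larger $B$,
$$p(s,x;s+t,y)\le B/F(t)\quad(1\le t\le N),\qquad|N^dp(s,x;s+t,y)-1|\le Be^{-t/(BN)}\quad(t\ge N).$$

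*Proof.* Rearrange (6.1) and apply it on $r$ consecutive intervals. For some $\lambda=\lambda(B)<1$, the evolution $U$ over their union satisfies
$$\|Uf\|^2\le\lambda^r\|f\|^2+(B+1)\|f\|_1^2/V_j. \tag{6.2}$$
The ratios $V_j/V_{j-1}$ lie between $1$ and $2^{d+1}\Lambda^d$. Fix $r$ so that $\lambda^rV_j/V_{j-1}\le1/2$.

Start with $\|f\|_1=1$, wait one unit of time, and then use (6.2) for $j=1,2,\dots$ in turn. After stage $j$, the elapsed time is $O(\tau_j)$ and the squared norm is $O(1/V_j)$. Define $\mu(t)=1/V_j$, where $j\le\ell$ is the largest index with $\tau_j\le t$. We have shown that
$$\|p(s,x;s+t,\cdot)\|^2\le B\mu(t)\qquad\text{for } t\ge1.$$

To pass to a uniform bound we use the extrapolation argument of [7], as in the proof of [8, Theorem 3.1]. Let $\bar p(t)=\sup_{s,x,y}p(s,x;s+t,y)$, a nonincreasing function. Double stochasticity gives $\|p(s,\cdot\,;s+t,y)\|^2\le\bar p(t)$, so
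$$\bar p(2t)\le\big(B\mu(t)\,\bar p(t)\big)^{1/2}.$$
Since $\mu(t)/\mu(2t)$ is bounded, induction over $t=2^k$ shows that $\bar p/\mu$ is bounded. By (4.1), this proves the first estimate, and also $\bar p(t)\le BN^{-d}$ for $t\ge N$.

By the mean zero version of (6.1), the evolution contracts mean zero functions by a fixed factor over every interval of length $BN$. For $t\ge3N$, use this on the middle part of $[s,s+t]$, and use the $L^2$ bounds on the kernel over the first and last $N$ units of time. This gives the second estimate. For $N\le t\le3N$, it follows from the bound on $\bar p$. □

*Proof of Theorem 1.3.* Assume (a). Nash's argument [14] bounds the kernel of (1.2) by $C$ over unit time intervals, because a divergence-free drift does not enter the energy identity. So Lemma 6.1 applies.

Conversely, given the fields $u$, lift the diffusion $dX=u\,ds+\sqrt2\,d\mathcal W$ to $\mathbb R^d$, where $\mathcal W$ is Brownian motion. Observed at integer times, it satisfies the hypothesis of Theorem 1.2 with $R=2$. Also $M(n)\le B/F(n)$ for $n\le N$. Letting $N\to\infty$ gives
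$$\sum_k\big(F(2^k)/2^{kd}\big)^{2/(d+1)}<\infty. \tag{6.3}$$
Since $F$ is nondecreasing, this implies (a). □

### 6.2. Comparison with a Lattice Walk

Tile $\mathbb T$ by unit cubes centered at the points of $\mathbb Z_N^d$. For neighbors $x,y$, let $\Sigma_{xy}$ be the common face of their cubes and put
$$a_s(x,y)=\tfrac12\int_{\Sigma_{xy}}u(\cdot,s)\cdot\nu_{xy},$$
where $\nu_{xy}$ is the unit normal from $x$ to $y$. Set $a_s=0$ for other pairs. This matrix is antisymmetric, and its row sums vanish by the divergence theorem. With $\kappa=1/4d$, define
$$K_n=K_0+\int_{\kappa(n-1)}^{\kappa n}a_s\,ds.$$
Since $|u|\le1$, the sequence is admissible and $K_n\ge K_0/2$.

For a lattice function $g$, let $\bar g$ be its extension that is constant on cubes. Let $\|\nabla g\|^2$ be the sum over edges of the squared differences of $g$.

**Lemma 6.2.** For all $g$ and all integers $s\ge0$, $n\ge1$,
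$$\|g\|\le\|U_{\kappa s,\kappa(s+n)}\bar g\|+C\big(\|g\|^2-\|P_{s,n}^*g\|^2\big)^{1/2}.$$

*Proof.* Take $s=0$ to simplify notation. Put $g_k=P_{0,k}^*g$, $f_r=U_{0,r}\bar g$ and $D=\|g\|^2-\|g_n\|^2$. Each $K_k^*$ is the average of the identity and a doubly stochastic kernel. Hence $\|g\|^2-\|K_k^*g\|^2\ge\langle(I-K_0)g,g\rangle$, as in [8, Eq. (2.11)]. It follows that
$$\sum_{k=0}^{n-1}\|\nabla g_k\|^2\le CD.$$

Let $\mathcal I$ denote multilinear interpolation. It is an $L^2$ contraction, and
$$\|\mathcal Ig-\bar g\|+\|\nabla\mathcal Ig\|\le C\|\nabla g\|,\qquad\|\nabla\mathcal I^*f\|\le C\|\nabla f\|.$$
For $\kappa k\le r\le\kappa(k+1)$, define a path from $g_k$ to $g_{k+1}$ by
$$G_r=g_k+\int_{\kappa k}^r\big(a_t^*+\kappa^{-1}(K_0-I)\big)g_k\,dt.$$
It satisfies $\|G_r-g_k\|\le C\|\nabla g_k\|$. With $h=\mathcal I^*f_r$, these bounds give
$$\frac d{dr}\langle\mathcal IG_r,f_r\rangle=\langle g_k,a_rh\rangle-\langle\bar g_k,u\cdot\nabla f_r\rangle+O\big(\|\nabla g_k\|\,\|\nabla f_r\|\big).$$
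By the divergence theorem and the vanishing row sums of $a_r$, the first two terms together equal
$$\sum_{\text{edges }xy}\big(g_k(x)-g_k(y)\big)\int_{\Sigma_{xy}}\Big(\frac{h(x)+h(y)}2-f_r\Big)\,u\cdot\nu_{xy}.$$
Each $h(x)$ is a local average of $f_r$. So the trace and Poincaré inequalities bound this sum by $C\|\nabla g_k\|\,\|\nabla f_r\|$ as well.

Integrate in $r$ and use $2\int\|\nabla f_r\|^2\,dr\le\|g\|^2$. We get
$$|\langle\mathcal Ig_n,f_{\kappa n}\rangle-\langle\mathcal Ig,\bar g\rangle|\le CD^{1/2}\|g\|.$$
The first inner product is at most $\|g\|\,\|f_{\kappa n}\|$. The second is at least $\|g\|^2-CD^{1/2}\|g\|$. □

*Proof of Theorem 1.1.* Assume (a). By (6.2), for $n\ge B\tau_j$ with $B$ large,
$$\|U_{\kappa s,\kappa(s+n)}\bar g\|\le\tfrac12\|g\|+B\|g\|_1V_j^{-1/2}.$$
The last term can be omitted if $j=\ell$ and $g$ has mean zero. Lemma 6.2 now shows that the operators $P_{s,n}^*$ satisfy (6.1) and its mean zero version. Lemma 6.1 gives (b) and (1.1).

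Assume (b). Lift the kernels periodically to $\mathbb Z^d$. This does not increase any transition probability. Pass to a subsequence of $N$ along which all entries of all kernels converge. The limit is admissible. Each $P_{s,n}(x,y)$ is a polynomial in finitely many entries, so the limit satisfies (c).

Finally, (c) and Theorem 1.2 with $R=1$ give (6.3), and hence (a). □

**Remark 6.1.** Theorem 1.2 applies to the powers of a single kernel. Thus no homogeneous chain on $\mathbb Z^d$, $d\ge2$, with bounded steps has $\sup_{x,y}K^n(x,y)=O\big(n^{-d}(\log n)^{(d+1)/2}\big)$. Our examples depend on time, and we have not determined whether condition (a) is also sufficient for a single kernel when $d\ge3$.
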